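# A Sharp Temperature Threshold for Planning in General Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized planning estimates the equilibrium value of a game from a simulator, when each player pays a Kullback Leibler penalty for departing from a reference policy. For general sum games with unrestricted state spaces, known guarantees are exponential in the horizon $H$. We determine when regularization removes this dependence. For turn based games with $N\ge2$ players and payoffs in $[0,1]$, there is a critical temperature $\lambda_c(N)$, free of $H$ and of order $\sqrt N$. At every temperature above it, debiased nested rollouts reach accuracy $\epsilon$ with $(HN)^{O(\log\log(1/\epsilon))}\epsilon^{-O(1)}$ queries. At every temperature below it, any algorithm needs $2^{\Omega(H)}$ queries for some constant accuracy. The same temperature separates uniqueness from multiplicity of stationary equilibria.

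## 1 Introduction

This paper aims to determine when the equilibrium of a long game can be computed at one state without exploring an exponentially large tree. For example, several language models may negotiate over many turns, each with its own reward and a penalty for leaving its base model. Or a search procedure for a multiplayer board game may be anchored to a model of human play. In both cases the state space is too large to enumerate, and the players' interests are neither identical nor opposed.

The weight $\lambda$ on the penalty is called the temperature. With one player, a Bellman backup never enlarges an error in the maximum norm. With several players, an error in one player's value changes that player's move, which changes the other values to first order. A single backup can therefore enlarge errors at every temperature, and multiplying the one step bounds is useful only if $\lambda$ grows with the horizon. To our knowledge, it was open whether any fixed temperature permits planning at a cost polynomial in the horizon. We settle this question for turn based games, at every temperature but one.

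Conceptually, we show that three properties have the same threshold: stability of the value under perturbation of the payoffs, uniqueness of stationary equilibria, and tractability of planning. They are linked by the Riesz representer of the derivative of the value, which is a product of random matrices along the path of play.

Computationally, we prove (i) an upper bound polynomial in the horizon above the threshold; (ii) an exponential lower bound below it; and (iii) that the threshold lies between $\sqrt N/24$ and $2\sqrt N$. The upper bound does not depend on the number of states and uses no function approximation.

## 2 Related work

Planning at a cost independent of the state space begins with sparse sampling [1]. Kearns, Mansour and Singh [2] extend it to general sum games, at a cost exponential in the horizon. This is the best guarantee we know for our setting. Regularization improves the dependence on accuracy in decision processes and two player zero sum games with a fixed discount factor [3, 4, 5]. Costs polynomial in the horizon are known for optimal stopping [6], and for one agent with deterministic transitions and an approximate value function [7, 8].

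Our equilibrium is a relative of the agent quantal response equilibrium [9], and similar penalties are used in practical search [10]. Without regularization, value iteration can cycle [11] and stationary equilibria are PPAD hard to compute [12, 13]. Sufficient conditions under which regularization helps in finite games appear in [14, 15]. We instead prove matching conditions. The form of the result parallels the hard core model, where the uniqueness and computational thresholds coincide [16, 17].

We borrow techniques from two literatures. From debiased machine learning we take the correction of a plug in estimate by residuals weighted with a Riesz representer, which leaves a second order remainder [18, 19]. Our score is a matrix version of the doubly robust score for policy evaluation [20]. Iterating it is a Newton method, as is policy iteration [21].

From quadratic backward stochastic differential equations we take norms of bounded mean oscillation type. Such systems are solvable for small data [22] and may be unsolvable otherwise [23]. Their stability is tied to reverse Hölder inequalities for matrix valued stochastic exponentials [24, 25]. Propositions B.2 and B.4 adapt classical arguments for weights [26, 27].

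## 3 Framework and examples

A game has $N$ players and countably many states, and it ends within $H$ moves. At a nonterminal state $s$, player $i(s)$ chooses $a\in\{0,1\}$, and the next state is drawn from $P(\cdot\mid s,a)$. There is a reference policy $\rho(a\mid s)>0$. A terminal state $z$ pays $g(z)\in[0,1]^N$. Write $\tau$ for the terminal time. Player $i$ maximizes
$$
E\Big[g_i(s_\tau)-\lambda\sum_{t<\tau:\ i(s_t)=i}\mathrm{KL}\{\pi(\cdot\mid s_t)\,\|\,\rho(\cdot\mid s_t)\}\Big].
$$
A query returns either one draw from $P(\cdot\mid s,a)$ or the description of one state: its mover and reference policy, or its payoff.

Binary actions lose no generality, since a choice among $K$ actions is a sequence of $\lceil\log_2K\rceil$ binary choices by the same player. A chance move is a state whose two actions lead to identical copies of one continuation. We let each state record its history, including actions, so that the game is a tree.

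**Example 3.1 (Dialogue among language models).** A state is a transcript, $\rho$ is the base model of the current speaker, and $P$ describes tools and users. The vector $g$ lists the reward that each speaker receives at the end.

**Example 3.2 (Discounted game).** Consider rewards in $[0,1]^N$, discount factor $\gamma$, and penalty weight $\lambda/(1-\gamma)$. Stop after each move with probability $1-\gamma$ and pay the last reward. Up to the factor $1-\gamma$, this gives the objective above with unbounded $\tau$. Corollary 5.1 covers this case.

From now on we measure payoffs and accuracy in units of $\lambda$, unless stated otherwise. Thus the temperature is one and payoffs lie in $[0,\beta]^N$, where $\beta=1/\lambda$. Let $|\cdot|$ be the Euclidean norm, let $\mathbf e_i$ be the $i$th basis vector, and set $r=\beta\sqrt N$.

Consider a state with mover $i$ and action values $x(0),x(1)\in\mathbb R^N$. Define
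$$
\pi(a)\propto\rho(a)e^{x_i(a)},\qquad F_i(x)=\log\sum_a\rho(a)e^{x_i(a)},\qquad F_j(x)=\sum_a\pi(a)x_j(a)\quad(j\ne i).
$$
We suppress the dependence of $F$ on the state. Write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. Backward induction gives a unique subgame perfect equilibrium, with values
$$
V=g\ \text{ at terminal states},\qquad V(s)=F\{Q(s,\cdot)\}\ \text{ elsewhere},\qquad Q=PV. \tag{1}
$$
The planning problem is to estimate $V(s)$ at a given state.

A *field* $q$ assigns a vector $q(s,a)\in\mathbb R^N$ to each nonterminal state and action. Taking $x=q(s,\cdot)$ defines a policy $\pi^q$. Let $E^q_s$ denote expectation over play from $s_0=s$ under this policy. Let $b(s,a)$ be the vector $q(s,a)-\sum_{a'}\pi^q(a'\mid s)q(s,a')$ with coordinate $i(s)$ set to zero. Define
$$
B(s,a)=b(s,a)\,\mathbf e_{i(s)}^\top,\qquad A_0=I,\qquad A_{t+1}=A_t\{I+B(s_t,a_t)\}.
$$

**Lemma 3.1 (Riesz representation).** For bounded $f$, the derivative of $V(s)$ along the payoffs $g+\theta f$ at $\theta=0$ is $E^Q_s\{A_\tau f(s_\tau)\}$, where $A_\tau$ is built from $Q$.

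The matrix $B$ records how the mover's response affects the other players. With one player it vanishes. With several players, these effects multiply along the path.

**Definition 3.1 (Critical temperature).** Let
$$
\Lambda(\beta)=\sup\frac{|V_g(s)-V_{g'}(s)|}{\sup_z|g(z)-g'(z)|},\qquad \lambda_c(N)=\inf\{\lambda>0:\Lambda(1/\lambda)<\infty\}.
$$
The outer supremum is over $N$ player games of every finite horizon, states $s$, and distinct payoff functions $g,g'$ with values in $[0,\beta]^N$.

The function $\Lambda$ is nondecreasing. Hence $\Lambda(1/\lambda)$ is finite above $\lambda_c$ and infinite below it.

## 4 Algorithm

Rolling out $\pi^q$ and averaging the returns has a bias of first order in $q-Q$, because each player's move is optimal only for that player. We remove this bias with the weights $A_t$.

Given a field $q$ and payoffs $g$, let $U(s)=F\{q(s,\cdot)\}$ at nonterminal states and $U=g$ at terminal states. The score of a rollout of $\pi^q$ is
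$$
Z=U(s_0)+\sum_{t<\tau}A_{t+1}\{U(s_{t+1})-q(s_t,a_t)\}. \tag{2}
$$
Its bias is of second order when $q$ is close to $Q$. To reach that neighborhood, we raise the payoffs from $0$ to $g$ in a number of stages that does not depend on $H$.

**Algorithm 4.1 (Debiased nested rollouts).** Fix a depth $J$, scales $\theta_k\in[0,1]$, batch sizes $n_k$, and a number of batches $\nu$. Set $q_0=0$. To evaluate $q_k(s,\cdot)$ for $k\geq1$, return its stored value if there is one. Otherwise do the following for each action $a$.

1. Draw $\nu n_k$ independent states from $P(\cdot\mid s,a)$. From each, roll out $\pi^{q_{k-1}}$, evaluating $q_{k-1}$ recursively.
2. Compute the score (2) of each rollout, with field $q_{k-1}$ and payoffs $\theta_kg$.
3. Store as $q_k(s,a)$ the coordinatewise median of the $\nu$ batch means.

At the state of interest, output $\hat V=F\{q_J(s,\cdot)\}$.

Appendix B.5 gives the parameters. They depend on $(N,\lambda,H,\epsilon)$ and not otherwise on the game.

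## 5 Threshold for tractable planning

Our main result is a dichotomy.

**Theorem 5.1 (Computational threshold).** Let $N\ge2$.

1. Suppose $\lambda>\lambda_c(N)$. There is $C=C(N,\lambda)$ such that, for every game and every $\epsilon\in(0,1/16)$, Algorithm 4.1 satisfies $|\hat V-V(s)|\le\epsilon$ with probability at least $9/10$, using at most
$$
(HN)^{C\log\log(1/\epsilon)}\,\epsilon^{-C}
$$
queries. If $\lambda\ge3\sqrt N$, then $C$ is an absolute constant.
2. Suppose $\lambda<\lambda_c(N)$. There are $c,\epsilon_0>0$, depending only on $(N,\lambda)$, with the following property. For all large $H$, any algorithm that attains accuracy $\epsilon_0$ with probability $9/10$ on every game of horizon $H$ makes at least $2^{cH}$ queries in expectation on some such game.

For fixed accuracy, the first bound is polynomial in $H$. When $\lambda\geq3\sqrt N$, it is polynomial in $H$ and $N$ jointly. The lower bound holds even if the transitions are known and any state may be queried.

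Next we locate the threshold. The same construction shows that, a constant factor below it, the problem stays hard when the code of the simulator is available.

**Theorem 5.2 (Location of the threshold).** For every $N\ge2$,
$$
\sqrt N/24\le\lambda_c(N)\le2\sqrt N.
$$
Moreover, fix $N\geq 2$ and $\lambda\le\sqrt N/320$. For games described by Boolean circuits, with $H$ in unary, it is PSPACE hard to approximate each player's value within $1/8$ in the original payoff units.

Finally we turn to games of unbounded length. A *stopping game* may have cycles, but there is an $\ell$ such that, from any state and under any play, it lasts more than $\ell$ further moves with probability at most $1/2$. A stationary equilibrium is a solution of (1) with values in $[0,\beta]^N$.

**Corollary 5.1 (Uniqueness threshold).** Let $N\geq2$. If $\lambda>\lambda_c(N)$, every stopping game has exactly one stationary equilibrium. After $T$ steps from any initial values in $[0,\beta]^N$, value iteration is within $C2^{-c\lfloor T/\ell\rfloor}$ of it, where $C,c>0$ depend only on $(N,\lambda)$. If $\lambda<\lambda_c(N)$, some stopping game has two stationary equilibria.

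In Example 3.2, value iteration therefore converges whenever the penalty weight exceeds $2\sqrt N/(1-\gamma)$.

## A Discussion

A small data argument in the manner of [22] covers temperatures above a large multiple of $\sqrt N$. An explicit circuit construction covers temperatures below a small multiple. Two steps close the gap. Proposition B.4 shows that stability alone gives the Riesz representer a moment of order greater than one, which is enough for Monte Carlo estimation. Proposition B.8 shows that any sufficiently unstable game can be composed with itself indefinitely.

The threshold is sharp, but we determine its numerical value only within a factor of $48$, and our constants near it are not explicit. We do not treat $\lambda=\lambda_c$ or simultaneous moves. The lower bound concerns the subgame perfect equilibrium. It does not rule out faster computation of weaker solution concepts.

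## B Proof of main result

### B.1 Differentiation

For a random vector $X$, write $\mathrm{Var}(X)=E|X-EX|^2$. Through Proposition B.5, the symbol $\lesssim$ hides constants that depend only on the stated bounds $R$ and $L$. They never depend on $H$ or $N$.

**Proposition B.1 (One move).** Suppose $|x(a)|\le R$ for both actions, and let $\pi,b,B$ be built from $x$.

1. $DF(x)[d]=\sum_a\pi(a)\{I+B(a)\}d(a)$. Also $E_\pi B=0$, $B(a)^2=0$, $|b(a)|\le2R$, and $E_\pi|b|^2\le\mathrm{Var}_\pi(x)$.
2. $e^{-2R}\le\pi/\rho\le e^{2R}$, so variances under $\pi$ and $\rho$ agree within a factor $e^{2R}$. Also $\mathrm{KL}(\pi\|\rho)+\mathrm{KL}(\rho\|\pi)\le e^{2R}\mathrm{Var}_\rho(x)$.
3. $|D^2F(x)[d,d']|\lesssim\{\mathrm{Var}_\rho(d)\mathrm{Var}_\rho(d')\}^{1/2}$.

*Proof.* Let $i$ be the mover and $j\neq i$. Then $DF_i[d]=E_\pi d_i$ and $DF_j[d]=E_\pi d_j+\mathrm{Cov}_\pi(x_j,d_i)$. Together with $b_i=0$, this gives the first claim.

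The bound on $\pi/\rho$ is immediate. The sum of the two divergences equals $E_\pi x_i-E_\rho x_i=\int_0^1\mathrm{Var}_{\pi_\theta}(x_i)\,d\theta$, where $\pi_\theta\propto\rho e^{\theta x_i}$. This gives the second claim.

Finally, $D^2F_i[d,d']=\mathrm{Cov}_\pi(d_i,d_i')$ and
$$
D^2F_j[d,d']=\mathrm{Cov}_\pi(d_j,d_i')+\mathrm{Cov}_\pi(d_j',d_i)+E_\pi\{b_j(d_i-E_\pi d_i)(d_i'-E_\pi d_i')\}.
$$
By Cauchy Schwarz, the norm is at most $(3+2R)\{\mathrm{Var}_\pi(d)\mathrm{Var}_\pi(d')\}^{1/2}$. ∎

For a bounded field $q$ and a bounded vector function $f$ on states, let $y=G_qf$ be the solution of
$$
y=f\ \text{ at terminal states},\qquad y(s)=f(s)+DF\{q(s,\cdot)\}[Py(s,\cdot)]\ \text{ elsewhere}. \tag{3}
$$
Unrolling this recursion gives
$$
G_qf(s)=E^q_s\sum_{t=0}^\tau A_tf(s_t). \tag{4}
$$

*Proof of Lemma 3.1.* By backward induction and dominated convergence, $V$ is continuously differentiable in $\theta$, with a derivative bounded uniformly over states. By the chain rule, the derivative solves (3) with $q=Q$ and with $f$ extended by zero to nonterminal states. Apply (4). ∎

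### B.2 A norm free of the horizon

For $f\ge0$ on states, define
$$
\mathcal C_q(f)=\sup_sE^q_s\sum_{t=0}^\tau f(s_t).
$$
Write $\mathcal C=\mathcal C_0$ for this quantity under the reference policy. For a field $d$, let $v_d(s)=\mathrm{Var}_\rho\{d(s,\cdot)\}$, with $v_d=0$ at terminal states, and define
$$
\|d\|=\sup_{s,a}|d(s,a)|+\mathcal C(v_d)^{1/2}.
$$
This is a norm by Minkowski's inequality, and $\|d\|\le(1+\sqrt H)\sup|d|$.

We use two standard facts. First, for a nonnegative adapted process $(Y_t)$,
$$
E^q_s\sum_tY_tf(s_t)\le\mathcal C_q(f)\,E^q_s\max_tY_t. \tag{5}
$$
To verify (5), bound $Y_t$ by its running maximum and write that maximum as a sum of increments. Then exchange the sums and condition at the time of each increment.

Second, by the Bretagnolle Huber inequality [28], if either Kullback Leibler divergence between two laws is at most $D$, then their total variation distance satisfies
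$$
\mathrm{TV}\le1-2\kappa,\qquad\kappa=e^{-D}/4. \tag{6}
$$

**Proposition B.2 (Change of measure).** Suppose $\sup|q|\le R$ and $\min\{\mathcal C(v_q),\mathcal C_q(v_q)\}\le R^2$. Then $\mathcal C(f)\lesssim\mathcal C_q(f)\lesssim\mathcal C(f)$ for all bounded $f\ge0$.

*Proof.* By the chain rule for divergences and Proposition B.1, (6) holds with $D=e^{2R}R^2$ for the two laws of play from any state.

Take the two policies in either order, and scale $f$ so that its constant under the first is one. Then $f\le1$. By Markov's inequality, $\sum_tf(s_t)$ exceeds $1/\kappa$ with probability at most $\kappa$ under the first policy. Under the second, this probability is at most $1-\kappa$.

Let $c'<\infty$ be the constant under the second policy. Stop when the running sum first exceeds $1/\kappa$, at which time it is at most $1/\kappa+1$. The Markov property gives $c'\le1/\kappa+1+(1-\kappa)c'$. Hence $c'\le(1+\kappa)/\kappa^2$. ∎

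**Proposition B.3 (Size of the equilibrium).** For payoffs in $[0,\beta]^N$,
$$
\mathcal C_Q\{\mathrm{Var}_{\pi^Q}(Q)\}\le r^2,\qquad\|Q\|\le R_0,
$$
where $R_0\geq r$ depends only on an upper bound for $r$.

*Proof.* Each coordinate of $F(x)$ lies between the corresponding coordinates of $x(0)$ and $x(1)$. Hence $V$ and $Q$ take values in $[0,\beta]^N$. Since $F_i(x)=E_\pi x_i-\mathrm{KL}(\pi\|\rho)$ for the mover, we have $0\le V_j(s)\le E_{\pi^Q}Q_j(s,\cdot)$ for every $j$. By Jensen's inequality,
$$
E^Q_s\{V_j(s_1)^2\}\ge\mathrm{Var}_{\pi^Q}\{Q_j(s,\cdot)\}+V_j(s)^2.
$$
Telescoping and summing over $j$ gives the first claim. Therefore $\mathcal C_Q(v_Q)\le e^{2r}r^2$, and Proposition B.2 gives the second. ∎

### B.3 Moments of the Riesz representer

Define
$$
L(q)=\sup_s\sup_{|\alpha|=1}E^q_s|A_\tau^\top\alpha|.
$$
A terminal state determines its path. So by (4) and duality,
$$
L(q)=\sup\{|G_qf(s)|:\ s\text{ a state},\ |f|\le1,\ f=0\text{ at nonterminal states}\}. \tag{7}
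$$

**Proposition B.4 (Higher moment).** Suppose $\|q\|\le R$ and $L(q)\le L$. There is $p\in(1,2]$, depending only on $(R,L)$, such that $E^q_s\max_t|A_t^\top\alpha|^p\lesssim1$ for all $s$ and all unit vectors $\alpha$.

*Proof.* Let $X_t=A_t^\top\alpha$ and $B_t=B(s_t,a_t)$. Then $X_{t+1}=(I+B_t^\top)X_t$, so $X$ is a martingale. Since $(I+B_t)^{-1}=I-B_t$,
$$
(1+2R)^{-1}\le|X_{t+1}|/|X_t|\le1+2R.
$$

1. *The weights do not collapse.* Let $\zeta=|X_{t+1}|^2/|X_t|^2-1$. Then $E(\zeta\mid s_t)\ge0$ and $|\zeta|\le(2+2R)|b(s_t,a_t)|$. By Taylor's theorem, $\log(1+\zeta)\ge\zeta-(1+2R)^4\zeta^2/2$. Sum over time and apply Propositions B.1 and B.2. For some $D_1\lesssim1$,
$$
E(\log|X_\tau|\mid s_t)\ge\log|X_t|-D_1.
$$

2. *A tilted law.* Let $M_t=E(|X_\tau|\mid s_t)$. This is a positive martingale with $|X_t|\le M_t\le L|X_t|$. Let $\tilde P$ have density $M_\tau/M_0$ with respect to the law of play. Given $s_t$, the divergence of the original law from $\tilde P$ is
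$$
-E\{\log(M_\tau/M_t)\mid s_t\}\le D_1+\log L.
$$
Let $\kappa$ be the resulting constant in (6). By the maximal inequality, $M$ later reaches $M_t/\kappa$ with conditional probability at most $\kappa$. Under $\tilde P$, this probability is at most $1-\kappa$.

3. *Iteration.* One move multiplies $M$ by at most $\Gamma=L(1+2R)$. Apply the previous step at the successive times at which $M$ has grown by a further factor $1/\kappa$. This gives
$$
\tilde P\{M_\tau>(\Gamma/\kappa)^kM_0\}\le(1-\kappa)^k\qquad(k\geq0).
$$
Choose $p\in(1,2]$ with $(\Gamma/\kappa)^{p-1}(1-\kappa)<1$. Then
$$
E|X_\tau|^p=M_0\,\tilde E(M_\tau^{p-1})\lesssim M_0^p\le L^p.
$$
Doob's $L^p$ inequality completes the proof. ∎

**Proposition B.5 (Linear equation).** Under the conditions of Proposition B.4, for all bounded $f$,
$$
\sup|G_qf|+\|PG_qf\|\lesssim\mathcal C(|f|).
$$

*Proof.* Let $y=G_qf$ and $m=\sup|y|$. By (4), (5), and Propositions B.2 and B.4, we have $m\lesssim\mathcal C(|f|)$.

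At a nonterminal state, let $\bar y$ and $w$ be the mean and variance of $Py(s,\cdot)$ under $\pi^q$. Let $\sigma^2$ be the variance of $q(s,\cdot)$ under $\pi^q$. By (3) and Proposition B.1, $|y-\bar y|\le|f|+\sigma\sqrt w$. Hence
$$
\begin{aligned}
E^q_s|y(s_1)|^2&\ge w+|\bar y|^2\\
&\ge w+|y(s)|^2-2m(|f|+\sigma\sqrt w)\\
&\ge w/2+|y(s)|^2-2m|f|-2m^2\sigma^2.
\end{aligned}
$$
Telescoping gives
$$
\mathcal C_q(w)/2\le m^2+2m\,\mathcal C_q(|f|)+2m^2\,\mathcal C_q(\sigma^2).
$$
By Propositions B.1 and B.2, $\mathcal C(v_{Py})\lesssim\mathcal C(|f|)^2$. ∎

### B.4 Bias of the score

Now suppose $\lambda>\lambda_c$, and fix $\beta'>\beta$ with $\Lambda(\beta')<\infty$. Set $R=R_0+1$. In this subsection and the next, constants depend only on upper bounds for $r$ and $\Lambda(\beta')$.

**Proposition B.6 (Neighborhood of the equilibrium).** There is a constant $\delta_0\in(0,1]$ such that, for any payoffs in $[0,\beta]^N$, the bound $\|q-Q\|\le\delta_0$ implies $L(q)\lesssim1$.

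*Proof.* Let $f$ be as in (7).

1. *At the equilibrium.* Add $(\beta'-\beta)/2$ to every payoff, which changes neither the policy nor the weights. For small $\theta$, the shifted payoffs plus $\theta f$ lie in $[0,\beta']^N$. By Lemma 3.1 and Definition 3.1, $|G_Qf|\le\Lambda(\beta')$. Thus $L(Q)\le\Lambda(\beta')$, and Proposition B.5 applies to $Q$.

2. *Near the equilibrium.* Let $y=G_qf$. By (3), $y=G_Q(f+h)$, where $h=\{DF(q)-DF(Q)\}[Py]$ at nonterminal states and $h=0$ elsewhere. Proposition B.1 gives $|h|\lesssim(v_{q-Q}\,v_{Py})^{1/2}$. By Cauchy Schwarz, $\mathcal C(|h|)\lesssim\|q-Q\|\,\|Py\|$. Since $\mathcal C(|f|)\le1$,
$$
\sup|y|+\|Py\|\le C(1+\delta_0\|Py\|).
$$
The left side is finite because the horizon is finite. Taking $\delta_0\le1/(2C)$ gives $\sup|y|\le2C$. Now apply (7). ∎

Let $\bar U(s)=E^q_sZ$ be the mean of the score (2), and write $\mathcal T_gq=P\bar U$.

**Proposition B.7 (Second order bias).** There are constants $C_1\ge1$ and $p\in(1,2]$ such that $\|q-Q\|\le\delta_0$ implies
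$$
\|\mathcal T_gq-Q\|\le C_1\|q-Q\|^2,\qquad E^q_s|Z_j|^p\lesssim H^p\quad\text{for all }s,j.
$$

*Proof.* Let $Z'$ be the score of the same rollout viewed from $s_1$. Then $Z=U(s_0)+(I+B_0)\{Z'-q(s_0,a_0)\}$. Hence $\bar U=F(q)+DF(q)[P\bar U-q]$ at nonterminal states.

Subtracting (1) gives $\bar U-V=G_qh$, where $h=0$ at terminal states and
$$
h=F(q)+DF(q)[Q-q]-F(Q)
$$
elsewhere. By Proposition B.1, $|h|\lesssim v_{q-Q}$, so $\mathcal C(|h|)\lesssim\|q-Q\|^2$. Propositions B.5 and B.6 give the first claim.

For the second, $|U|\le2R$ and $|q|\le R$ imply $|Z_j|\lesssim H\max_t|A_t^\top\mathbf e_j|$. Apply Proposition B.4. ∎

### B.5 Upper bound

*Proof of Theorem 5.1, part 1.*

1. *Continuation.* Let $Q^\theta$ be the equilibrium field for payoffs $\theta g$, so that $Q^0=0$. Its derivative in $\theta$ is $PG_{Q^\theta}g$, with $g$ extended by zero. By Propositions B.5 and B.6 and Minkowski's inequality, there is a constant $C_2\geq 1$ with
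$$
\|Q^\theta-Q^{\theta'}\|\le C_2|\theta-\theta'|\qquad(\theta,\theta'\in[0,1]).
$$

2. *Parameters.* Set $\delta=\min\{\delta_0,1/(8C_1)\}$, $J_0=\lceil2C_2/\delta\rceil$, and $\theta_k=\min(1,k/J_0)$. Define
$$
\epsilon_k=\delta/2\quad(k\le J_0),\qquad\epsilon_k=2C_1\epsilon_{k-1}^2\quad(k>J_0),\qquad\eta_k=\frac{\epsilon_k}{2(1+\sqrt H)}.
$$
Let $J\ge J_0$ be the first index with $(1+2R)\epsilon_J\le\epsilon$. Since $2C_1\epsilon_{J_0+j}=(C_1\delta)^{2^j}$ and $C_1\delta\le1/8$,
$$
J\lesssim\log\log(1/\epsilon),\qquad\prod_{k\le J}\epsilon_k^{-1}\le C^J\epsilon^{-4}.
$$

3. *Deterministic error.* Suppose that
$$
\sup|q_k-\mathcal T_{\theta_kg}q_{k-1}|\le\eta_k\qquad(k=1,\dots,J). \tag{8}
$$
We show by induction that $\|q_k-Q^{\theta_k}\|\le\epsilon_k$. The error in (8) has norm at most $\epsilon_k/2$. For $k\le J_0$, step 1 gives $\|q_{k-1}-Q^{\theta_k}\|\le\delta$, so the bias is at most $C_1\delta^2\le\epsilon_k/2$ by Proposition B.7. For $k>J_0$, the bias is at most $C_1\epsilon_{k-1}^2=\epsilon_k/2$. This completes the induction. Proposition B.1 then gives $|\hat V-V(s)|\le(1+2R)\epsilon_J\le\epsilon$.

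4. *Sampling error at one state.* For independent centered variables and $p\in[1,2]$, the von Bahr Esseen inequality [29] states that $E|\sum_i\xi_i|^p\le2\sum_iE|\xi_i|^p$. Take
$$
n_k=\big\lceil(CH\sqrt N/\eta_k)^{p/(p-1)}\big\rceil.
$$
Suppose $\|q_{k-1}-Q^{\theta_k}\|\le\delta$. By Proposition B.7 and Markov's inequality, each coordinate of a batch mean is within $\eta_k/\sqrt N$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the medians violate (8) at a given state with probability at most $2Ne^{-\nu/8}$.

5. *Sampling error over the run.* Assign an independent random seed to each pair $(k,s)$. Define ideal fields recursively: compute $q_k(s,\cdot)$ from its seed and the ideal $q_{k-1}$, and replace it by $\mathcal T_{\theta_kg}q_{k-1}(s,\cdot)$ if it violates (8). The ideal fields satisfy (8) everywhere.

   The actual and ideal runs agree unless the ideal run evaluates a replaced pair. Whether a pair is ever evaluated does not depend on its own seed. Given all other seeds, it is replaced with probability at most $2Ne^{-\nu/8}$. If $T$ bounds the number of evaluations, the failure probability is therefore at most $2NTe^{-\nu/8}$.

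6. *Cost.* The numbers of evaluations and queries are at most
$$
T=\prod_{k\le J}(CHn_k\nu)\le(HN)^{CJ}\epsilon^{-C}\nu^J.
$$
Take $\nu=\lceil C'\log(HN)\log(1/\epsilon)\rceil$. Then $\log(20NT)\lesssim(\log C')\log(HN)\log(1/\epsilon)$, so a large constant $C'$ makes the failure probability at most $1/10$. Since $\{\log(1/\epsilon)\}^J\lesssim1/\epsilon$, the factor $\nu^J$ is absorbed into the stated bound.

If $\lambda\ge3\sqrt N$, take $\beta'=0.4/\sqrt N$. Then $r\le1/3$, and (9) below gives $\Lambda(\beta')\le5/3$. All constants are then absolute. ∎

### B.6 Lower bound

A *module* is a finite game in which some terminal states are marked as slots and the others have payoffs in $[0,\beta]^N$. Write $\Psi(x)$ for its root value when every slot pays $x$. By (1), replacing a terminal state by a game with the same value changes no value above it.

**Proposition B.8 (Conversion).** Fix $N\ge2$, $\beta>0$, and $\mu\in(0,\beta/2)$. There are $c_0>0$ and $D_0<\infty$, depending only on $(N,\beta,\mu)$, with the following property. Let $u\ne u'$ lie in $[0,\beta]^N$, and let $w,w'$ lie in $[\mu,\beta-\mu]^N$ with $|w'-w|\le c_0|u'-u|$. Then some module of depth at most $D_0$ has $\Psi(u)=w$ and $\Psi(u')=w'$. Its first move is a chance move that ends the game with probability at least $1/2$.

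*Proof.* Let $o=(\beta/2,\dots,\beta/2)$.

1. *A small shear.* Fix a player $l$ and a vector $y$ with $y_l=0$ and $\max_j|y_j|\le\beta/4$. Consider the following module. With probability $1/2$, stop and pay $o+y$. Otherwise player $l$ chooses, with uniform reference policy, between a slot and the payoff $o-2y$. By Proposition B.1,
$$
\Psi(o)=o,\qquad D\Psi(o)=(I+y\mathbf e_l^\top)/4.
$$

2. *Any coordinate direction.* Let $d=(u'-u)/|u'-u|$ and choose $i$ with $|d_i|\ge N^{-1/2}$. Fix a coordinate $k$ and a sign $\varsigma$. If $k\ne i$, a shear with $l=i$ changes coordinate $k$ of $d$ to $\varsigma$. A shear with $l=k$ then clears the other coordinates. If $k=i$, first send $d$ to some $\mathbf e_j$ with $j\ne i$ and then repeat. Padding with identity matrices, we obtain four shears $I+y\mathbf e_l^\top$ with $\max_j|y_j|\le2\sqrt N$ whose product sends $d$ to $\varsigma\mathbf e_k$.

   Let $m=\lceil8\sqrt N/\beta\rceil$. Since $y_l=0$, each shear equals $(I+y\mathbf e_l^\top/m)^m$. Composing $4m$ modules from step 1 gives
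$$
\Psi(o)=o,\qquad D\Psi(o)d=4^{-4m}\varsigma\mathbf e_k.
$$
The second derivatives of this $\Psi$ on $[0,\beta]^N$ are bounded in terms of $(N,\beta)$.

3. *Attenuation.* For $t\le1/2$, replace the slot by a chance move that reaches a slot with probability $t$ and otherwise pays $(o-tu)/(1-t)\in[0,\beta]^N$. This move sends $u$ to $o$ and $u'$ to $o+t(u'-u)$. The resulting module satisfies
$$
\Psi_{k,\varsigma}(u')-\Psi_{k,\varsigma}(u)=\Delta\varsigma\mathbf e_k+O(t^2|u'-u|^2),\qquad\Delta=t4^{-4m}|u'-u|.
$$
Since $|u'-u|\le\beta\sqrt N$, some $t=t(N,\beta)>0$ makes the remainder at most $\Delta/(2\sqrt N)$.

4. *Mixing.* Every unit vector has inner product at least $\Delta/(2\sqrt N)$ with one of these $2N$ differences. Their convex hull therefore contains the ball of that radius about zero. Let $\omega=\mu/\beta<1/2$ and $c_0=\omega t4^{-4m}/(2\sqrt N)$. A chance move among the $2N$ modules gives a module $\Psi_*$ with $\Psi_*(u')-\Psi_*(u)=(w'-w)/\omega$.

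   Finally, enter $\Psi_*$ with probability $\omega$, and otherwise pay $\{w-\omega\Psi_*(u)\}/(1-\omega)$. This payoff lies in $[0,\beta]^N$ because $\omega\beta=\mu$. The root values are $w$ and $w'$, as required. ∎

*Proof of Theorem 5.1, part 2.*

1. *An amplifier.* Since $\lambda<\lambda_c$, there is $\beta'<\beta$ with $\Lambda(\beta')=\infty$. Let $\mu=(\beta-\beta')/2$ and take $c_0$ from Proposition B.8. After shifting payoffs by $\mu$, we obtain a game of finite horizon and payoff functions $g,g'$ with values in $[\mu,\beta-\mu]^N$, whose root values $u\ne u'$ satisfy
$$
\sup_z|g(z)-g'(z)|\le c_0|u-u'|/2.
$$
Replace each terminal state $z$ by a module that sends $u$ to $g(z)$ and $(u+u')/2$ to $g'(z)$. The result is a game with slots, of some depth $D_*$ that depends only on $(N,\lambda)$. Its value is $u$ when all slots pay $u$, and $u'$ when all slots pay $(u+u')/2$.

2. *Composition.* Let $\mathcal G_0$ be one terminal state. Form $\mathcal G_{h+1}$ from the amplifier by replacing each slot with a fair chance move between two copies of $\mathcal G_h$, labeled $0$ and $1$. The depth of $\mathcal G_h$ is at most $h(D_*+1)$. Each copy of $\mathcal G_0$ inside it has an address in $\{0,1\}^h$, namely the labels on its path.

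   In the null instance, all copies of $\mathcal G_0$ pay $u$. In instance $x\in\{0,1\}^h$, those with address $x$ pay $u'$ and the rest pay $u$. By induction on $h$, the root value is $u$ in the null instance and $u'$ in every instance $x$.

3. *Counting.* Let $\epsilon_0=|u-u'|/3$. An algorithm with this accuracy distinguishes the null instance from instance $x$ with advantage at least $4/5$. Its two runs can be coupled to agree until it queries a terminal state with address $x$. So in the null instance it queries each address with probability at least $4/5$. Its expected number of queries is at least $(4/5)2^h$. Take $h=\lfloor H/(D_*+1)\rfloor$. ∎

## C Proofs of remaining results

### C.1 Location of the threshold

*Proof of Theorem 5.2.*

1. *Stability.* Suppose $r<1/2$. Build $X_t=A_t^\top\alpha$ from an equilibrium field, with $|\alpha|=1$. Its increments are orthogonal and have norm at most $|b(s_t,a_t)||X_t|$. By (5), Proposition B.3, and Doob's inequality,
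$$
E|X_\tau|^2\le1+r^2E\max_t|X_t|^2\le1+4r^2E|X_\tau|^2.
$$
Integrating Lemma 3.1 along the segment from $g$ to $g'$ gives
$$
\Lambda(\beta)\le(1-4N\beta^2)^{-1/2}. \tag{9}
$$
Hence $\lambda_c\le2\sqrt N$.

2. *A voting game.* We use the original payoff units for the rest of this proof. Form two teams of $n=\lfloor N/2\rfloor\ge N/3$ players. Take a $d$-ary tree of depth $h$, with a number $z_v\in[-1,1]$ at each leaf $v$. At each node one team waits, and the teams alternate with depth. The state records the most recent ballots $c\in\{\pm1\}^n$ of the waiting team. At the root, $c$ is a parameter.

   At an internal node, the members of the other team cast ballots $a_1,\dots,a_n\in\{\pm1\}$ in turn, with uniform reference policy. With probability $1/2$, the game then stops and waiting member $j$ receives $\{1+c_j\,\mathrm{sgn}(\sum_ka_k)\}/2$, where $\mathrm{sgn}(0)=0$. Otherwise play moves to a uniformly random child, with recorded ballots $a$. At a leaf, waiting member $j$ receives $1/2+c_jz_v/4$. All other payoffs are zero.

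3. *Its equilibrium.* Let $\varphi(x)=E\,\mathrm{sgn}(S)$, where $S$ is a sum of $n$ independent signs, each with mean $x$. Define $m_v=z_v$ at leaves, and elsewhere
$$
m_v=\varphi\big[\tanh\{\bar m_v/(8\lambda)\}\big],
$$
where $\bar m_v$ is the average of $m$ over the children of $v$. We claim that the value on entry to $v$ depends on $c$ only through an additive term $c_jm_v/4$ for each waiting member $j$.

   This holds at leaves. Suppose it holds at the children of $v$. After all ballots are cast, voter $j$ has value equal to a constant plus $a_j\bar m_v/8$. By backward induction through the ballots, they are independent with mean $\tanh\{\bar m_v/(8\lambda)\}$. The stopping payoff then contributes $c_jm_v/4$ to waiting member $j$, which proves the claim.

   In particular, the root values for $c=(1,\dots,1)$ and $c=(-1,\dots,-1)$ differ by $m_{\rm root}/2$ in each of $n$ coordinates.

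4. *Instability.* Take $d=1$. We have $\varphi(0)=0$ and $\varphi'(0)=E|S|$ for unbiased signs. By Hölder's inequality,
$$
E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}\ge\sqrt{n/3}\ge\sqrt N/3.
$$
If $\lambda<\sqrt N/24$, then $\chi=\varphi'(0)/(8\lambda)>1$, and $m_{\rm root}/z\to\chi^h$ as the leaf number $z$ tends to zero.

   Changing the leaf number from $0$ to $z$ changes payoffs by at most $\sqrt n|z|/4$. By step 3, it changes one of the two root values by at least $\sqrt n|m_{\rm root}|/4$. Thus $\Lambda(1/\lambda)\ge\chi^h$ for every $h$, and $\lambda_c\ge\sqrt N/24$.

5. *Hardness for circuits.* Take $d=3$, $z_v\in\{\pm1\}$, and $\lambda\le\sqrt N/320$. We show by induction that $|m_v|\ge3/4$, with sign equal to the recursive majority of the leaves below $v$.

   By symmetry, suppose at least two children are positive. Then $\bar m_v\ge1/6$, so $x=\bar m_v/(8\lambda)$ satisfies $nx^2\ge14$. Chernoff's bound gives
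$$
\Pr(S\le0)\le Ee^{-xS}=(\cosh x)^{-n}\le(1+nx^2/2)^{-1}\le1/8.
$$
Hence $m_v\ge3/4$.

   The two root values differ by at least $3/8$ in each waiting coordinate, so estimates within $1/8$ reveal the sign of $m_{\rm root}$. A majority gate with one constant subtree is an AND or an OR gate. A quantified Boolean formula with $h$ variables is therefore a recursive majority of depth $h$, whose leaves are computed by a circuit of polynomial size. This proves PSPACE hardness. ∎

### C.2 Uniqueness threshold

*Proof of Corollary 5.1.* Suppose $\lambda>\lambda_c$. The $T$th value iterate at $s$ is the value of the game unrolled to depth $T$, with the initial values as payoffs wherever play is cut off.

Interpolate linearly between two choices of initial values. Their difference has norm at most $r$, and a cut is reached with probability at most $2^{-\lfloor T/\ell\rfloor}$. By Lemma 3.1, Propositions B.4 and B.6, and Hölder's inequality, the two iterates differ by at most
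$$
Cr\,2^{-\lfloor T/\ell\rfloor(1-1/p)}.
$$
Taking a later iterate as the second choice shows that the iterates are uniformly Cauchy. Their limit solves (1). Taking any solution as the second choice gives uniqueness and the stated rate.

Suppose instead that $\lambda<\lambda_c$. Take $g,g',u,u'$ from step 1 of the lower bound. Replace each terminal state $z$ by a module that sends $u$ to $g(z)$ and $u'$ to $g'(z)$, and identify every slot with the root. Both $u$ and $u'$ then extend by backward induction to solutions of (1). Each pass from the root has bounded length and ends the game with probability at least $1/2$, so this is a stopping game. ∎
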